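# A Short Proof of Weak Submodularity on General Atomic Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Negahban bounded the submodularity ratio of a restricted strongly concave, restricted smooth function over incoherent atoms. We prove their bound with one chain of inequalities and a one-line lemma, using no orthogonalization, projections or spectral estimates. For $s$ added atoms and incoherence $\varepsilon$, the argument improves their factor to $1-s\varepsilon$, which is nearly sharp and independent of the number of atoms already chosen. As in their proof, incoherence is measured against the span of the chosen atoms. If it is measured only against the individual atoms, we show that the bound is false in general, and we recover it under an explicit smallness condition on $\varepsilon$.

## 1 Background and Definitions

Greedy methods for sparse optimization add one atom at a time. They succeed when the gain from a group of atoms is not much larger than the sum of the gains from its members. The submodularity ratio quantifies this comparison.

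Throughout, $V$ is a real inner product space, $f:V\to\mathbb R$ is differentiable, and $\mathcal A\subset V$ is a symmetric set of *atoms*, normalized to unit length as in [10]. We fix disjoint sets of atoms $L=\{u_1,\dots,u_k\}$ and $S=\{v_1,\dots,v_s\}$, with $s\ge1$.

**Definition 1.1 (Restricted Strong Concavity, Restricted Smoothness [3, 10])** *Let $m_n,\tilde M_1>0$. We call $f$ $m_n$-strongly concave if*

$$f(y)-f(x)\le\langle\nabla f(x),y-x\rangle-\frac{m_n}{2}\|y-x\|^2 \tag{1.1}$$

*whenever $x$ and $y$ are linear combinations of $n$ atoms. We call $f$ $\tilde M_1$-smooth if*

$$f(y)-f(x)\ge\langle\nabla f(x),y-x\rangle-\frac{\tilde M_1}{2}\|y-x\|^2 \tag{1.2}$$

*whenever $x$ and $y$ can be represented using sets of atoms that differ in at most one atom.*

We will need (1.2) only when $y-x$ is a multiple of a single atom.

**Definition 1.2 (Submodularity Ratio [1, 10])** *For $U\subseteq L\cup S$, let $B^{(U)}$ maximize $f$ over $\mathbf{span}(U)$, and put $g(U)=f(B^{(U)})-f(0)$. The submodularity ratio is*

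$$\gamma_{L,S}:=\frac{\sum_{j=1}^s\big(g(L\cup\{v_j\})-g(L)\big)}{g(L\cup S)-g(L)}.$$

The maximizers exist when $f$ is $m_{k+s}$-strongly concave. The numerator and denominator are nonnegative because $g$ is monotone. If the denominator vanishes, a lower bound on $\gamma_{L,S}$ is read with the denominator multiplied out.

The main theorem of Zhang and Negahban [10, Theorem 3.1] states that, for $\varepsilon$-incoherent atoms,

$$\gamma_{L,S}\ \ge\ \frac{1-5s\sqrt\varepsilon}{1+3\sqrt s\,(k+s)\sqrt\varepsilon}\cdot\frac{m_{k+s}}{\tilde M_1}. \tag{1.3}$$

Their proof uses incoherence in the following form.

**Condition 1.3 (Incoherence Condition)** *The set $S$ is $\varepsilon$-incoherent with respect to $L$ if*

1. *$|\langle v_i,v_j\rangle|\le\varepsilon$ for all $i\ne j$;*
2. *$|\langle w,v_j\rangle|\le\varepsilon\|w\|$ for all $j$ and all $w\in\mathbf{span}(L)$.*

The statement in [10] words the second requirement as incoherence with the atoms of $L$. The proof there takes an arbitrary orthonormal basis $Q_L$ of $\mathbf{span}(L)$ and uses that $Q_L\cup S$ is pairwise $\varepsilon$-incoherent. Every unit vector of $\mathbf{span}(L)$ belongs to such a basis, so this is exactly Condition 1.3. The distinction matters: under the atom-by-atom reading, with no further assumption, (1.3) is false. Section 4 gives counterexamples, and proves (1.3) under that reading when $\varepsilon$ is small in terms of $L$.

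In earlier work, Das and Kempe [1] bounded the submodularity ratio of least squares by a sparse eigenvalue. Elenberg et al. [3] treated general objectives over coordinate vectors, and Khanna et al. [4] treated rank-one matrices. The proofs in [3, 4, 10] share one plan. They maximize one quadratic per atom to bound the numerator, maximize another over a subspace to bound the denominator, and cancel the resulting projected gradients. In [10] the two projections differ. Comparing them takes four lemmas, which involve the singular value decomposition, Gershgorin discs, Gram-Schmidt, Hadamard's inequality and Schur complements. Zhang [9] obtains greedy guarantees through a different quantity, the atomic condition number.

**Our Contributions:** First, we compare the numerator with the denominator directly. We split $B^{(L\cup S)}-B^{(L)}$ into pieces and step the same fraction along each new atom's piece. The linear and quadratic terms then add up to the expression in (1.1), so both maximizations and all projections disappear. Second, we improve the factor in (1.3) to $1-s\varepsilon$. Third, we show how the result depends on the reading of the incoherence hypothesis.

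The ingredients have precedents. Weighting coordinate steps by the coefficients of a comparison point appears in the greedy analyses of Shalev-Shwartz et al. [6, 7]. Moving a fixed fraction toward an optimum is a standard device in the analysis of coordinate descent, for example in Richtárik and Takáč [5]. Lemma 2.1 is the usual coherence estimate from sparse approximation [2, 8]. Our proofs do not rely on any cited result.

## 2 One Technical Lemma

**Lemma 2.1** *If $d_0,\dots,d_s\in V$ satisfy $|\langle d_i,d_j\rangle|\le\varepsilon\|d_i\|\|d_j\|$ for all $i\neq j$, where $\varepsilon\ge0$, then*

$$\Big\|\sum_{j=0}^s d_j\Big\|^2\ge(1-s\varepsilon)\sum_{j=0}^s\|d_j\|^2 .$$

*Proof of Lemma 2.1:* expand the square and use $2\langle d_i,d_j\rangle\ge-\varepsilon(\|d_i\|^2+\|d_j\|^2)$ for each pair $i<j$. Each index lies in $s$ pairs. ■

## 3 Main Theorem: Submodularity Ratio Bound

**Theorem 3.1 (Submodularity Ratio Bound)** *Let $f$ be $m_{k+s}$-strongly concave and $\tilde M_1$-smooth, and let $L$ and $S$ satisfy Condition 1.3. Then*

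$$\gamma_{L,S}\ \ge\ (1-s\varepsilon)\,\frac{m_{k+s}}{\tilde M_1}.$$

*In particular, (1.3) holds.*

*Proof:* let $t=(1-s\varepsilon)m_{k+s}/\tilde M_1$. We may assume $t>0$. Put $x=B^{(L)}$ and $y=B^{(L\cup S)}$, and write

$$y-x=d_0+d_1+\dots+d_s,\qquad d_0\in\mathbf{span}(L),\quad d_j\in\mathbb R v_j\ \ (j\ge1).$$

Condition 1.3 says that Lemma 2.1 applies to these vectors. Since $x$ maximizes $f$ on $\mathbf{span}(L)$, we have $\langle\nabla f(x),d_0\rangle=0$. Since $x+td_j\in\mathbf{span}(L\cup\{v_j\})$,

$$
\begin{aligned}
\sum_{j=1}^s\big(g(L\cup\{v_j\})-g(L)\big)
&\ge\sum_{j=1}^s\big(f(x+td_j)-f(x)\big)\\
&\ge t\,\langle\nabla f(x),y-x\rangle-\frac{\tilde M_1t^2}{2}\sum_{j=1}^s\|d_j\|^2 &&\text{by (1.2)}\\
&\ge t\Big(\langle\nabla f(x),y-x\rangle-\frac{m_{k+s}}{2}\|y-x\|^2\Big) &&\text{by Lemma 2.1}\\
&\ge t\,\big(g(L\cup S)-g(L)\big) &&\text{by (1.1).}
\end{aligned}
$$

Thus $\gamma_{L,S}\ge t$. The bound (1.3) is trivial if $5s\sqrt\varepsilon\ge1$, and otherwise follows from $1-s\varepsilon\ge1-5s\sqrt\varepsilon>0$. ■

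We remark that the proof makes no assumption on the dimension of $V$ or on the angles between the atoms of $L$. It gives a bound close to $m_{k+s}/\tilde M_1$ as soon as $\varepsilon\ll1/s$, whereas [10] asks for $\varepsilon$ of order $(k+s)^{-4}$.

## 4 Atom-by-Atom Incoherence and Sharpness

The proof of Theorem 3.1 is complete. This section examines its hypothesis and its constant.

### 4.1 Incoherence with a Spanning Set

Let $Q=\{q_i\}$ be a spanning set of $\mathbf{span}(L)$ with at most $k$ elements, for instance $L$ itself. Choose $\sigma>0$ so that every $w\in\mathbf{span}(L)$ has a representation $w=\sum_i a_iq_i$ with $\sigma\sum_i a_i^2\le\|w\|^2$. Such a $\sigma$ exists because $Q$ contains a basis of this finite-dimensional space.

**Corollary 4.1** *Let $f$ be as in Theorem 3.1. Suppose that $|\langle v_i,v_j\rangle|\le\varepsilon$ for $i\ne j$, and that $|\langle q_i,v_j\rangle|\le\varepsilon$ for all $i,j$. If $k\varepsilon\le25\sigma$, then*

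$$\gamma_{L,S}\ge(1-5s\sqrt\varepsilon)\,\frac{m_{k+s}}{\tilde M_1},$$

*and hence (1.3) holds.*

*Proof of Corollary 4.1:* for $w=\sum_i a_iq_i$ as above, Cauchy-Schwarz gives

$$|\langle w,v_j\rangle|\le\varepsilon\sum_i|a_i|\le\varepsilon\sqrt{k/\sigma}\,\|w\|\le5\sqrt\varepsilon\,\|w\|.$$

Also $|\langle v_i,v_j\rangle|\le\min(\varepsilon,1)\le5\sqrt\varepsilon$ for $i\ne j$. Apply Theorem 3.1 with $5\sqrt\varepsilon$ in place of $\varepsilon$. ■

This covers the other readings of the hypothesis in [10].

1. For arbitrary $L$, take $Q=L$. The atom-by-atom statement holds whenever $k\varepsilon\le25\sigma$.
2. If $L\cup S$ is pairwise $\varepsilon$-incoherent, then (1.3) holds whenever $k\varepsilon\le25/26$. Indeed, Lemma 2.1 then allows $\sigma=1/26$ for $Q=L$.
3. If $S$ is $\varepsilon$-incoherent with just one orthonormal basis $Q$ of $\mathbf{span}(L)$, then $\sigma=1$ and (1.3) holds whenever $k\varepsilon\le25$.

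For comparison, the Gram-Schmidt estimate [10, Lemma 2.3], applied there to $k+s$ vectors, takes the square root of $1-(k+s)^2\varepsilon$. Its proof therefore assumes $(k+s)^2\varepsilon\le1$, which forces $k\varepsilon\le1/4$.

### 4.2 Two Examples

In both examples $\mathcal A$ is the unit sphere and $f(x)=\langle b,x\rangle-\frac12\|x\|^2$, so that $m_{k+s}=\tilde M_1=1$. Here $g(U)=\frac12\|P_Ub\|^2$, where $P_U$ is the orthogonal projection onto $\mathbf{span}(U)$. As in [1], we use the residuals $r_j=v_j-P_Lv_j$. If these are nonzero, and $b\in\mathbf{span}(L\cup S)$ is nonzero and orthogonal to $L$, then

$$\gamma_{L,S}=\sum_{j=1}^s\frac{\langle b,r_j\rangle^2}{\|b\|^2\|r_j\|^2}. \tag{4.1}$$

**Example 4.2 (Nearly Parallel Atoms)** *Under the atom-by-atom reading, (1.3) fails with $k=s=2$ for every sufficiently small $\varepsilon>0$.*

*Proof:* in $\mathbb R^4$, let $c=\sqrt{1-\varepsilon^2}$ and

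$$u_1=e_1,\qquad u_2=ce_1+\varepsilon e_2,\qquad v_{1,2}=\frac{ce_2\pm e_3+\varepsilon e_4}{\sqrt2},\qquad b=e_4.$$

These are unit vectors with $\langle v_1,v_2\rangle=0$ and $|\langle u_i,v_j\rangle|\le\varepsilon$. The residuals are $(\pm e_3+\varepsilon e_4)/\sqrt2$, and $b$ is a multiple of their sum. By (4.1),

$$\gamma_{L,S}=\frac{2\varepsilon^2}{1+\varepsilon^2}.$$

As $\varepsilon\to0$ this tends to $0$, while the right side of (1.3) tends to $1$. ■

The smallness condition in Corollary 4.1 must therefore depend on the geometry of $L$, and not only on $k$ and $s$.

**Example 4.3 (Equiangular Atoms)** *Let $0<\varepsilon<1/(k+s-1)$, and let all pairwise inner products in $L\cup S$ equal $-\varepsilon$. For a suitable $b$,*

$$\gamma_{L,S}=\frac{1-(k+s-1)\varepsilon}{1-k\varepsilon}.$$

*Proof:* such unit vectors exist and are linearly independent, since their Gram matrix $(1+\varepsilon)I-\varepsilon\mathbf 1\mathbf 1^\top$ is positive definite. Taking inner products with each $u_i$ shows that

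$$P_Lv_j=-\frac{\varepsilon}{1-(k-1)\varepsilon}\sum_{i=1}^k u_i,\qquad \rho:=\|P_Lv_j\|^2=\frac{k\varepsilon^2}{1-(k-1)\varepsilon}.$$

Hence $\|r_j\|^2=1-\rho$, and $\langle r_i,r_j\rangle=-(\varepsilon+\rho)$ for $i\ne j$. Take $b=\sum_j r_j$ and put $\lambda=1-\rho-(s-1)(\varepsilon+\rho)$. Then $\langle b,r_j\rangle=\lambda$ and $\|b\|^2=s\lambda$, so (4.1) gives

$$\gamma_{L,S}=\frac{\lambda}{1-\rho}=1-(s-1)\frac{\varepsilon+\rho}{1-\rho}=1-\frac{(s-1)\varepsilon}{1-k\varepsilon}.\qquad■$$

For $k=1$, Condition 1.3 holds and the ratio is $(1-s\varepsilon)/(1-\varepsilon)$. The constant in Theorem 3.1 is thus sharp up to a factor of $1-\varepsilon$.

For $s=2$ and $k\ge100$, let $\varepsilon$ increase to $1/(k+1)$. The ratio tends to $0$, while the right side of (1.3) has a positive limit. So even when all of $L\cup S$ is pairwise incoherent, the condition $k\varepsilon\le25/26$ above cannot be relaxed to $k\varepsilon\le1$.

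## 5 Discussion

Weak submodularity over incoherent atoms follows from one use each of smoothness, incoherence and strong concavity. The lower bound on the ratio is the step size at which the two curvature terms match. When $\varepsilon=0$, Lemma 2.1 reduces to the Pythagorean theorem, and the same four lines prove the coordinate bound of [3] without its two quadratic maximizations.

## References

[1] Abhimanyu Das and David Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *arXiv:1102.3975*, 2011.

[2] David L. Donoho and Michael Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proceedings of the National Academy of Sciences*, 100(5):2197–2202, 2003.

[3] Ethan R. Elenberg, Rajiv Khanna, Alexandros G. Dimakis, and Sahand Negahban. Restricted strong convexity implies weak submodularity. *The Annals of Statistics*, 46(6B):3539–3568, 2018.

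[4] Rajiv Khanna, Ethan R. Elenberg, Alexandros G. Dimakis, and Sahand Negahban. On approximation guarantees for greedy low rank optimization. *arXiv:1703.02721*, 2017.

[5] Peter Richtárik and Martin Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Mathematical Programming*, 144:1–38, 2014.

[6] Shai Shalev-Shwartz, Alon Gonen, and Ohad Shamir. Large-scale convex minimization with a low-rank constraint. *arXiv:1106.1622*, 2011.

[7] Shai Shalev-Shwartz, Nathan Srebro, and Tong Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6):2807–2832, 2010.

[8] Joel A. Tropp. Greed is good: Algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 50(10):2231–2242, 2004.

[9] Thomas Zhang. Sparse optimization on general atomic sets: Greedy and forward-backward algorithms. *arXiv:1912.11931*, 2019.

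[10] Thomas Zhang and Sahand Negahban. Greedy algorithms for optimization on general atomic sets. Manuscript, Yale University.
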